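# A Step-Independent Convergence Ball, Optimal under a Center Condition, and the Worst-Case Order of a Multi-Step Jarratt-like Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the local convergence in Banach spaces of an $m$-step Jarratt-like scheme. Its known convergence radius requires three majorant functions and, except in degenerate cases, tends to zero as $m$ grows. We obtain a strictly larger radius, for which a center condition on the first derivative suffices. If the center majorant vanishes at zero, the radius is bounded below independently of $m$. Under this condition alone it is the same for all $m$, and it is optimal when the derivative is controlled only on the convergence ball. It is optimal in the same sense under Lipschitz conditions with constants $L_0\le L$, provided that $L\ge 5L_0/4$ or $m\le6$. A center-Lipschitz derivative gives order $2m-2$. This order is exact for a quadratic system in the plane, so the reported order $3m-4$ is false for general systems. We recover $3m-4$ when the second derivative satisfies a center-Lipschitz-type condition and defines an associative product at the solution.

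**Keywords:** Jarratt-like scheme; Banach space; local convergence; optimal radius; convergence order

**MSC:** 65H10; 65J15; 49M15

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, $\Omega\subset X$ an open set, and $H:\Omega\to Y$ a Fréchet differentiable operator. We wish to approximate a solution $\gamma$ of

$$H(x)=0. \tag{1}$$

Ahmad et al. [1] proposed the following scheme, which needs one factorization per iteration. Given $m\ge3$ and $x_n$, put $A=H'(x_n)$ and $G=A^{-1}H'(y_2)$, and compute

$$\begin{cases}
y_1=x_n-A^{-1}H(x_n),\\
y_2=y_1-3A^{-1}H(y_1),\\
y_3=y_1-\left(\tfrac74I-\tfrac12G-\tfrac14G^2\right)A^{-1}H(y_1),\\
y_{k+1}=y_k-(2I-G)A^{-1}H(y_k),\qquad 3\le k\le m-1,\\
x_{n+1}=y_m.
\end{cases}\tag{2}$$

The order reported for systems is $3m-4$ [1,2]; the argument uses Taylor expansions with derivatives up to the ninth.

The closest earlier result is Theorem 1 of Argyros et al. [2], of which we know no later improvement. It gives a convergence ball for (2) from three majorants: $\psi_0$ for the variation of $H'$ about $\gamma$, $\psi$ for its variation between two points, and $\psi_1$ for its size. That theorem asserts no order. Moreover, its error bound is multiplied by at least four at each additional substep, although these substeps are meant to improve the approximation. A related first-derivative analysis is given in [3]. For other Jarratt-type methods, orders were obtained from three derivatives in [4,5].

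We rewrite (2) so that its cancellations survive the passage to norms. This gives the following results.

1. Convergence holds without $\psi_1$, and $\psi$ is optional (Theorem 1). Under the hypotheses of [2], the radius is strictly larger (Proposition 2). If $\psi_0(0)=0$, it is bounded below independently of $m$ (Proposition 1).
2. When $H'$ is controlled only on the convergence ball, the radius is optimal for every $m$ under the center condition alone, for any $\psi_0$ with $\psi_0(0)=0$. It is also optimal for $\psi_0(s)=L_0s$ and $\psi(s)=Ls$ with $L\ge L_0$, if $L\ge5L_0/4$ or $m\le6$ (Theorem 2).
3. For $\psi_0(s)=\psi(s)=Ls$, the best radius valid for all $m$ lies between $0.329/L$ and $0.3385/L$ (Propositions 1 and 3).
4. Under a center-Hölder condition with exponent $\alpha\in(0,1]$, the worst-case order is exactly $(1+\alpha)(1+(m-2)\alpha)$ (Theorem 3). For $\alpha=1$ this is $2m-2$, and even polynomial systems can have exactly this order (Example 1). The order $3m-4$ holds under a second-order smoothness condition together with associativity (Theorem 4).

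Radial conditions, extremal scalar functions and normalized error bounds are borrowed from the theory of optimal balls for Newton's method [6–9]. That a scalar order may fail for systems is classical for Runge–Kutta methods [10]; see [11] for a related issue with divided differences.

Section 2 contains the analysis, Section 3 the examples, and Section 4 the conclusions.

## 2. Analysis

We first introduce the real functions that control (2). Let $\psi_0,\psi:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $\psi_0(0)<1$. We also allow $\psi\equiv\infty$. Set

$$\rho_0=\sup\{s:\psi_0(s)<1\},\qquad \mu(s)=\int_0^1\psi_0(\zeta s)\,d\zeta .$$

For $s\in[0,\rho_0)$, write $p=\psi_0(s)$ and define

$$g_1(s)=\frac1{1-p}\int_0^1\min\{\psi((1-\zeta)s),\,p+\psi_0(\zeta s)\}\,d\zeta,\qquad
g_2(s)=\frac{2+p+3\mu(g_1(s)s)}{1-p}\,g_1(s).$$

With $q=\psi_0(g_2(s)s)$, put

$$w=w(s)=\frac{p^2+q}{(1-p)^2},\qquad v=v(s)=w+\frac{(p+q)^2}{4(1-p)^3},$$

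$$g_3(s)=\big[v+(1+v)\mu(g_1(s)s)\big]g_1(s),\qquad
g_{k+1}(s)=\big[w+(1+w)\mu(g_k(s)s)\big]g_k(s)\quad(k\ge3).$$

All these functions are continuous and nondecreasing. Our radii are

$$r_k=\sup\{s\in[0,\rho_0):\ g_1(s)<1,\dots,g_k(s)<1\},\tag{3}$$

where $\sup\emptyset=0$. Since $g_2\ge2g_1$, the radius $r_2$ is determined by the single inequality $g_2(s)<1$.

Open and closed balls are denoted by $B(\gamma,r)$ and $B[\gamma,r]$. We use the following conditions.

**(A₁)** $H(\gamma)=0$, $H'(\gamma)$ has a bounded inverse, and $B(\gamma,R)\subset\Omega$ for some $R\in(0,\infty]$.

**(A₂)** For $u\in B(\gamma,R)$,
$$\|H'(\gamma)^{-1}(H'(u)-H'(\gamma))\|\le\psi_0(\|u-\gamma\|).$$

**(A₃)** For $u\in B(\gamma,\min\{R,\rho_0\})$ and $\zeta\in[0,1]$,
$$\|H'(\gamma)^{-1}(H'(u)-H'(\gamma+\zeta(u-\gamma)))\|\le\psi((1-\zeta)\|u-\gamma\|).$$

Condition (A₃) is void if $\psi\equiv\infty$. Otherwise, it is the two-point condition of [2] restricted to rays from $\gamma$. We write $t_n=\|x_n-\gamma\|$.

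**Theorem 1.** *Suppose that (A₁)–(A₃) hold and $t_0<\min\{R,r_m\}$. Then scheme (2) is well defined, and all iterates and substeps lie in $B[\gamma,t_0]$. At iteration $n$,*

$$\|y_k-\gamma\|\le g_k(t_n)\,t_n,\qquad k=1,\dots,m. \tag{4}$$

*In particular, $t_n\le g_m(t_0)^nt_0\to0$.*

*More generally, the scheme is well defined and these estimates hold whenever*

$$t_0<\min\{R,\rho_0\},\qquad g_m(t_0)<1,\qquad g_k(t_0)t_0<R\quad(1\le k<m).\tag{5}$$

**Proof.** The scheme and the conditions are unchanged by a translation and by replacing $H$ with $H'(\gamma)^{-1}H$. We may therefore assume that $Y=X$, $\gamma=0$ and $H'(0)=I$. Put $E(u)=H(u)-u$. By (A₂) and the mean value inequality,

$$\|E(u)\|\le\mu(\|u\|)\|u\|,\qquad \|u\|<R.\tag{6}$$

Let $x=x_n$, and suppose that $t=\|x\|$ satisfies (5) in place of $t_0$. Evaluate $p,q,w,v$ at $t$, and write $A=I-P$. Then $\|P\|\le p<1$, so $A$ is invertible and $\|A^{-1}\|\le1/(1-p)$.

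We have $y_1=A^{-1}(Ax-H(x))$. The map $\zeta\mapsto\zeta Ax-H(\zeta x)$ has derivative $(H'(x)-H'(\zeta x))x$. By (A₂) and (A₃), the norm of this derivative is at most

$$t\min\{\psi((1-\zeta)t),\,p+\psi_0(\zeta t)\}.$$

This proves (4) for $k=1$, and hence $\|y_1\|<R$.

Next,

$$y_2=-A^{-1}\big[(2I+P)y_1+3E(y_1)\big].\tag{7}$$

Together with (6), this proves (4) for $k=2$. Thus $\|y_2\|<R$, and $H'(y_2)=I+Q$ with $\|Q\|\le q$.

Define

$$F=G-I=A^{-1}(P+Q),\qquad W=A^{-1}(P^2+Q)A^{-1},\qquad V=W+\tfrac14F^2A^{-1}.\tag{8}$$

Then $\|W\|\le w$ and $\|V\|\le v$. Without any commutativity assumption,

$$I-(2I-G)A^{-1}=A^{-1}(A^2-2A+I+Q)A^{-1}=W,$$

$$\left(\tfrac74I-\tfrac12G-\tfrac14G^2\right)A^{-1}=\left(I-F-\tfrac14F^2\right)A^{-1}=I-V.$$

The remaining substeps are therefore

$$y_3=Vy_1-(I-V)E(y_1),\qquad y_{k+1}=Wy_k-(I-W)E(y_k)\quad(k\ge3).\tag{9}$$

Estimates (6) and (9) give (4) successively for $k=3,\dots,m$. At each stage, (5) ensures that the next point lies in $B(0,R)$.

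In particular, $t_{n+1}\le g_m(t_n)t_n\le t_n$. By monotonicity, $t_{n+1}$ again satisfies (5), and the general assertion follows by induction. Finally, if $t_0<\min\{R,r_m\}$, then $g_k(t_0)<1$ for all $k\le m$. Hence (5) holds, and (4) keeps all points in $B[0,t_0]$. $\square$

We now examine how the radius depends on $m$.

**Proposition 1.**

*(a) If $s<r_2$ and $\psi_0(s)\le1/4$, then $g_k(s)<1$ for all $k$. In particular, $\inf_m r_m>0$ when $\psi_0(0)=0$.*

*(b) The equality $r_m=r_2$ holds in each of the following cases:*

- *(i) $\psi\equiv\infty$, with arbitrary $\psi_0$ and $m$;*
- *(ii) $\psi_0(s)=L_0s$ and $\psi(s)=Ls$, with $L\ge\frac54L_0>0$ and arbitrary $m$;*
- *(iii) $\psi_0(s)=L_0s$ and $\psi(s)=Ls$, with $L\ge L_0>0$ and $m\le6$.*

*(c) If $\psi_0(s)=\psi(s)=Ls$, then $Lr_2=0.3453\ldots$ is the least positive zero of $7s^3-28s^2+32s-8$, and $r_m\ge0.329/L$ for every $m$.*

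**Proof.** Put $\theta=w+(1+w)\mu(g_3(s)s)$. By induction on $k$,

$$g_3(s)<1\ \text{ and }\ \theta\le1\quad\Longrightarrow\quad g_k(s)\le g_3(s)<1\ \text{ for all }k\ge3.\tag{10}$$

(a) Since $g_2(s)<1$, we have $g_1(s)<1/2$ and $q\le p\le1/4$. Hence

$$w\le\tfrac59,\qquad v\le\tfrac{19}{27},\qquad g_3(s)\le\tfrac{61}{54}g_1(s)<1,\qquad\theta\le\tfrac{17}{18},$$

and (10) applies. If $\psi_0(0)=0$, then $g_2(0)=0$, so the assumptions hold for all small $s$.

(b) In case (i), $g_1(s)\ge p/(1-p)$. For $s<r_2$ this gives $p(2+p)/(1-p)^2\le g_2(s)<1$, that is, $p<1/4$. Now apply (a).

In the Lipschitz cases, rescale so that $L_0=1$. Then $p=s$ and $\mu(t)=t/2$. The quantities $a=g_1(s)s$ and $b=g_2(s)s=q$ are

$$a=\frac{cs^2}{1-s},\qquad b=\frac{(2+s+\frac32a)a}{1-s},\qquad
c=\int_0^1\min\{L(1-\zeta),1+\zeta\}\,d\zeta=\frac{3L-1}{2L+2}.\tag{11}$$

If $L\ge5/4$, then $c\ge11/18$ and $g_2(0.315)>1.004$, so $r_2<0.315$. If $L\ge1$, then $c\ge1/2$ and $g_2(0.3454)>1.0003$, so $r_2<0.3454$.

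For $s<r_2$ we have $b<s$, which is equivalent to $2a+\frac32a^2<s(1-s-a)$. This forces $a\le0.0883$ when $s\le0.315$, and $a\le0.0912$ when $s\le0.3454$. The quantities $w$, $v$, $g_3/g_1$ and $\theta$ increase with $s$, $a$ and $b$. Substitution gives the first two rows of Table 1.

**Table 1.** Upper bounds used in Proposition 1.

| $s$ | $a$ | $b$ | $w$ | $v$ | $g_3/g_1$ | $g_3(s)s$ | $\theta$ |
|---|---|---|---|---|---|---|---|
| 0.315 | 0.0883 | 0.315 | 0.883 | 1.192 | 1.289 | 0.114 | 0.991 |
| 0.3454 | 0.0912 | 0.3454 | 1.085 | 1.511 | 1.626 | 0.1483 | 1.240 |
| 0.329 | 0.0807 | 0.2947 | 0.895 | 1.217 | 1.307 | 0.1055 | 0.995 |

If $s<r_2$ and $s\le0.315$, the first row, the bound $g_1(s)<1/2$ and (10) show that $g_k(s)<1$ for all $k$. This proves (ii).

For (iii), it remains to consider $0.315<s<r_2$. The second row and the recursion for $g_k$ give

$$g_3(s)s\le0.1483,\qquad g_4(s)s\le0.184,\qquad g_5(s)s\le0.235,\qquad g_6(s)s\le0.313.$$

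All four numbers are smaller than $s$.

(c) Here $c=1/2$ and $g_2(s)=s(8-4s-s^2)/(8(1-s)^3)$, which gives the cubic. At $s=0.329$, formula (11) gives the third row of Table 1. Thus $g_2(s)<1$, and (10) applies. $\square$

We next compare with [2]. That paper assumes (A₂), the two-point form of (A₃) on $\Omega\cap B(\gamma,\rho_0)$, and $\|H'(\gamma)^{-1}H'(u)\|\le\psi_1(\|u-\gamma\|)$. Its error factors $h_k$ are less than one on $[0,\rho)$, where $\rho<\rho_0$ is its radius. We take the $h_k$ as they arise in estimates (10)–(13) of [2]; the displayed definitions of $h_3$ and $h_{k+3}$ there contain misprints.

Put $\bar\psi(s)=\int_0^1\psi(\zeta s)\,d\zeta$ and $d_0=1/(1-\psi_0(s))$. Since necessarily $\psi_1\ge1$, these factors satisfy

$$h_1=d_0\bar\psi,\qquad h_3\ge\left(1+\tfrac74d_0+\tfrac12d_0^2+\tfrac14d_0^3\right)h_1,\qquad h_{k+1}\ge4h_k\quad(k\ge3).\tag{12}$$

Consequently $\bar\psi(\rho)\le\frac27\,4^{3-m}$. Thus $\rho\to0$ as $m\to\infty$ whenever $\psi>0$ on $(0,\infty)$. For $\psi(s)=Ls$, we get $\rho\le4^{4-m}/(7L)$.

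**Proposition 2.** *Assume the hypotheses of [2, Theorem 1], and let $R\le\rho_0$ satisfy $B(\gamma,R)\subset\Omega$. Then (A₁)–(A₃) hold with $\psi_0$ replaced by $\min\{\psi_0,2\bar\psi\}$. For this choice,*

$$r_m>\rho,\qquad g_m(s)\le\tfrac{13}{21}\left(\tfrac5{12}\right)^{m-3}h_m(s)\quad(0\le s\le\rho).$$

**Proof.** Let $t=\|u-\gamma\|<R$. Inserting the point $\gamma+\zeta(u-\gamma)$ bounds the left side of (A₂) by $\psi((1-\zeta)t)+\psi(\zeta t)$. Integration over $\zeta$ gives the bound $2\bar\psi(t)$, which proves the first assertion.

Let $s\le\rho$, $p=\min\{\psi_0(s),2\bar\psi(s)\}$ and $d=1/(1-p)\le d_0$. Then $g_1\le h_1<1$ and $h_1\ge pd/2$. If $p\ge1/3$, then (12) would give $h_3>1$. Hence $p<1/3$ and $1\le d<3/2$.

The cubic in (12) lies above its tangent at $1$, so $h_3\ge\frac72d\,h_1$. Therefore

$$g_2\le(6d-4)g_1\le\tfrac{10}3d\,h_1\le\tfrac{20}{21}h_3<1.$$

It follows that $q\le p$, $w\le1$ and $v\le11/8$. Thus $g_3\le\frac{13}6g_1\le\frac{13}{21}h_3$. As long as $g_k\le1$, we also have $g_{k+1}\le\frac53g_k$. Induction and (12) give $g_k\le\frac{13}{21}(\frac5{12})^{k-3}h_k$ for $3\le k\le m$. In particular, $g_k(\rho)<1$ for all $k\le m$, and continuity yields $r_m>\rho$. $\square$

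As in [2], call $r$ a *valid radius* for $\psi_0,\psi,m$ if scheme (2) is well defined and converges to $\gamma$ from every point of $B(\gamma,r)$, for every problem satisfying the conditions with $B[\gamma,r]\subset\Omega$ and $R=r$. By Theorem 1, $r_m$ is valid.

**Theorem 2.** *Suppose either that $\psi\equiv\infty$ and $\psi_0(0)=0$, or that $\psi_0(s)=L_0s$ and $\psi(s)=Ls$ with $L\ge L_0>0$. Then no $r>r_2$ is a valid radius. This remains true if we require $X=Y=\mathbb R$, $H\in C^1$ and, in the second case, that $H'$ be $L$-Lipschitz on all of $\Omega$.*

*Hence, under these assumptions, $r_m$ is the largest valid radius in cases (i)–(iii) of Proposition 1.*

**Proof.** Let $r>r_2$. In both cases $g_2(r_2)=1$, and $g_2(s)\to\infty$ as $s\uparrow\rho_0$ if $\rho_0<\infty$. Moreover, $g_2$ is strictly increasing on $[r_2,\rho_0)$. In the Lipschitz case this follows from (11). In the other case, $g_1=(p+\mu)/(1-p)$ and $s\mu'(s)=\psi_0(s)-\mu(s)>0$ on this interval. We can therefore choose $s<\min\{r,\rho_0\}$ with $g_2(s)s>r$.

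Let $p=\psi_0(s)$, and let $f:\mathbb R\to\mathbb R$ be continuous, with

$$|f(t)|\le\psi_0(|t|),\qquad f(t)=\psi_0(|t|)\ \text{ for }t\le0,\qquad f(s)=-p.$$

The function $H(t)=t+\int_0^tf$ satisfies (A₁) and (A₂) with $\gamma=0$. Starting at $x_0=s$, we obtain

$$y_1=-a,\qquad a=\frac1{1-p}\int_0^s(p+f(t))\,dt\ge0,\qquad y_2=\frac{2+p+3\mu(a)}{1-p}\,a.$$

In the Lipschitz case, take

$$f(t)=\min\{L_0t,\ L(s-t)-L_0s\}\quad(0\le t\le s),\qquad f(t)=-L_0s\quad(t\ge s).$$

This $f$ has the required properties and is $L$-Lipschitz on $\mathbb R$. It gives $a=g_1(s)s$, and hence $y_2=g_2(s)s>r$.

If $\psi\equiv\infty$, take $f(t)=\chi(t)\psi_0(|t|)$, where $\chi:\mathbb R\to[-1,1]$ is continuous, equal to $1$ for $t\le s-\delta$, and equal to $-1$ for $t\ge s$. As $\delta\downarrow0$, we have $a\to g_1(s)s$ and $y_2\to g_2(s)s$. Thus $y_2>r$ for small $\delta$.

Finally, restrict $H$ to $\Omega=(-y_2,y_2)\supset[-r,r]$. The scheme needs $H'(y_2)$, so it is not defined from $x_0$. $\square$

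If $H'$ is controlled on a larger ball, criterion (5) may admit starting points beyond $r_2$. The next result shows that for $L_0=L$ little can be gained uniformly in $m$, even when $H$ is defined everywhere.

**Proposition 3.** *Let $L>0$, and equip $\mathbb R^2$ with the $\ell^1$ norm. There are a map $H:\mathbb R^2\to\mathbb R^2$ and a point $x_0$ with the following properties: $H(0)=0$, $H'(0)=I$, $H'$ is globally $L$-Lipschitz, $\|x_0\|=0.3385/L$, and for all sufficiently large $m$ scheme (2) converges from $x_0$ to a nonzero solution.*

**Proof.** By scaling, assume $L=1$. Let $s=0.3385$, and take $a,b$ from (11) with $c=1/2$. Direct evaluation gives $v>w>1.0004$. Define a $C^1$ function $f$ by

$$f(\eta)=\eta+\tfrac12\eta|\eta|\quad(\eta\le a),\qquad f'(\eta)=\max\left\{1+2a-\eta,\ -\frac1{w-1}\right\}\quad(\eta\ge a).$$

Its derivative is $1$-Lipschitz. The function is concave on $[a,\infty)$ and tends to $-\infty$ there. Hence it has exactly one positive zero $\eta_*$, and $f'(\eta_*)<0$. Set

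$$H(\xi,\eta)=\left(\xi,\ f(\eta)-\xi\eta+\tfrac12\xi^2\right),\qquad
H'(\xi,\eta)=\begin{pmatrix}1&0\\ \xi-\eta&f'(\eta)-\xi\end{pmatrix}.$$

Estimating the two columns shows that $H'$ is $1$-Lipschitz.

From $x_0=(s,0)$ we obtain $y_1=(0,a)$ and $y_2=(0,-b)$. The operators $P$ and $Q$ preserve the axis $\xi=0$ and act on it as the scalars $s$ and $b$. Hence $W$ and $V$ act on it as $w$ and $v$. By (9), $y_k=(0,\eta_k)$, where

$$\eta_3=a+(v-1)f(a)>0,\qquad \eta_{k+1}=\eta_k+(w-1)f(\eta_k).$$

The map $\eta\mapsto\eta+(w-1)f(\eta)$ is nondecreasing on $[0,\infty)$. It lies above the identity on $(0,\eta_*)$ and below it on $(\eta_*,\infty)$. Therefore $\eta_k\to\eta_*$.

The point $\gamma_*=(0,\eta_*)$ is a solution with invertible derivative. By Theorem 1 and Proposition 1(a), it has a convergence ball independent of $m$. For large $m$, this ball contains $x_1=y_m$. $\square$

We turn to the order of convergence.

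**Theorem 3.** *Let $0<\alpha\le1$ and $\psi_0(s)=L_0s^\alpha$ with $L_0>0$. Let $\psi(s)=Ls^\alpha$ or $\psi\equiv\infty$. Put*

$$\nu=(1+\alpha)\big(1+(m-2)\alpha\big).$$

*If (A₁)–(A₃) hold and $t_0<\min\{R,r_m\}$, then*

$$t_{n+1}\le r_m\left(\frac{t_n}{r_m}\right)^{\nu},\qquad t_n\le r_m\left(\frac{t_0}{r_m}\right)^{\nu^n}.\tag{13}$$

*The order $\nu$ cannot be increased in this class, even for $X=Y=\mathbb R$.*

**Proof.** Say that a nonnegative function $\phi$ has *degree* $\delta$ if $\phi(s)/s^\delta$ is nondecreasing on $(0,\rho_0)$. Degrees add under multiplication, a common degree is preserved by sums, and degree $\delta$ implies every smaller degree.

Put $\beta=\alpha(1+\alpha)\le2\alpha$. The functions $g_1$ and $g_2$ have degree $\alpha$. Hence $q$ and $\mu(g_1(s)s)$ have degree $\beta$. So do $p^2$ and $(p+q)^2$, and therefore $w$ and $v$. Inductively, $g_k$ has degree $\alpha+(k-2)\beta$ for $k\ge3$. In particular, $g_m$ has degree $\nu-1$.

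For $t<s<r_m$, it follows that $g_m(t)\le(t/s)^{\nu-1}$. Letting $s\uparrow r_m$ and using (4) proves (13).

For sharpness, take $H(x)=x+x|x|^\alpha/(1+\alpha)$, which satisfies the conditions with $L_0=L=1$. Write $\asymp$ for two-sided bounds with positive constants as $x\to0$. By (7),

$$y_1\sim\frac{\alpha}{1+\alpha}x|x|^\alpha,\qquad y_2\sim-2y_1,\qquad Q=|y_2|^\alpha\sim2^\alpha|y_1|^\alpha\asymp|x|^\beta.$$

By (8), both $W$ and $V$ are at least $Q/A^2$ and are $O(|x|^\beta)$. Since $2^\alpha>1/(1+\alpha)$, formula (9) gives

$$\frac{y_3}{y_1}=V-(1-V)\frac{|y_1|^\alpha}{1+\alpha}\asymp|x|^\beta.$$

For $k\ge3$ we have $|y_k|^\alpha=o(|x|^\beta)$, so $y_{k+1}/y_k\sim W\asymp|x|^\beta$. Thus $|y_m|\asymp|x|^\nu$. $\square$

For $\alpha=1$, Theorem 3 gives the order $2m-2$. Whether a smoother problem does better depends on an algebraic property of $H''(\gamma)$.

**Theorem 4.** *Suppose that (A₁) holds, that $H''(\gamma)$ exists, and that*

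$$\|H'(u)-H'(\gamma)-H''(\gamma)(u-\gamma)\|=O(\|u-\gamma\|^2)\qquad(u\to\gamma).$$

*Define*

$$e\circ u=H'(\gamma)^{-1}H''(\gamma)(e,u),\qquad D_eu=e\circ(e\circ u)-(e\circ e)\circ u.$$

*Then, as $e=x_n-\gamma\to0$,*

$$x_{n+1}-\gamma=\tfrac58\,D_e^{\,m-2}(e\circ e)+O(\|e\|^{2m-1}).\tag{14}$$

*If the product $\circ$ is associative, then $x_{n+1}-\gamma=O(\|e\|^{3m-4})$.*

**Proof.** Condition (A₂) holds near $\gamma$ with a linear $\psi_0$, so the scheme is defined for small $e$. Normalize as in Theorem 1, and put $t=\|e\|$ and $M_eu=e\circ u$. The hypothesis gives

$$H'(u)=I+M_u+O(\|u\|^2),\qquad E(u)=\tfrac12u\circ u+O(\|u\|^3).$$

Consequently $P=-M_e+O(t^2)$, and by (7),

$$y_1=\tfrac12e\circ e+O(t^3),\qquad y_2=-e\circ e+O(t^3),\qquad Q=-M_{e\circ e}+O(t^3).$$

Since $D_e=M_e^2-M_{e\circ e}$, formula (8) yields

$$W=D_e+O(t^3),\qquad V=D_e+\tfrac14M_e^2+O(t^3).$$

Also $E(y_1)=\frac18M_{e\circ e}(e\circ e)+O(t^5)$. Substituting into (9), we find

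$$y_3=\tfrac12D_e(e\circ e)+\tfrac18\big(M_e^2-M_{e\circ e}\big)(e\circ e)+O(t^5)=\tfrac58D_e(e\circ e)+O(t^5).$$

For $k\ge3$, induction gives $y_k=O(t^4)$, and therefore

$$y_{k+1}=D_ey_k+O(t^3\|y_k\|).$$

As $\|D_e\|=O(t^2)$, this proves (14). If $\circ$ is associative, then $D_e=0$. In that case $y_3=O(t^5)$, and each later substep gains a factor $O(t^3)$. $\square$

Associativity holds, in particular, for a single equation. For $m=3$, formula (14) shows that the local error is $O(\|e\|^5)$ if and only if $e\circ(e\circ(e\circ e))=(e\circ e)\circ(e\circ e)$ for all $e\in X$.

## 3. Applications

The first two examples concern the order, and the last two the radius.

**Example 1.** Let $H(\xi,\eta)=(\xi+\frac12\eta^2,\ \eta+\frac12\xi^2)$ and $\gamma=0$. For $e=(\xi,\eta)$,

$$e\circ e=(\eta^2,\xi^2),\qquad D_e=\begin{pmatrix}\xi\eta&-\xi^2\\-\eta^2&\xi\eta\end{pmatrix}.$$

Thus $D_e(e\circ e)=(\xi^3-\eta^3)(-\xi,\eta)$ and $D_e(-\xi,\eta)=2\xi\eta\,(-\xi,\eta)$. For $x_n=(\xi,\eta)$, formula (14) becomes

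$$x_{n+1}=\tfrac58(2\xi\eta)^{m-3}(\xi^3-\eta^3)\,(-\xi,\eta)+O(t_n^{2m-1}).$$

Let $\kappa_n=|\eta/\xi|$. If $2\le\kappa_n\le4$, both components of the leading term have modulus comparable to $t_n^{2m-2}$. For small $t_n$, we then have $|\kappa_{n+1}-\kappa_n|\le Ct_n$ and $t_{n+1}\le t_n/2$, with $C$ depending only on $m$.

Choose $5/2<\kappa_0<7/2$ and $t_0$ small enough that also $2Ct_0<1/2$. By induction, $2\le\kappa_n\le4$ for all $n$. Hence

$$0<\liminf_{n\to\infty}\frac{t_{n+1}}{t_n^{2m-2}}\le\limsup_{n\to\infty}\frac{t_{n+1}}{t_n^{2m-2}}<\infty .$$

The order is therefore exactly $2m-2<3m-4$ on an open set of starting points, for every $m\ge3$. Appending linear equations gives a counterexample to the order $3m-4$ in every $\mathbb R^j$ with $j\ge2$.

**Example 2.** The same loss occurs for the test system of [2, Example 6],

$$H(u)=\begin{pmatrix}u_2u_3+u_4(u_2+u_3)\\u_1u_3+u_4(u_1+u_3)\\u_1u_2+u_4(u_1+u_2)\\u_1u_2+u_1u_3+u_2u_3-1\end{pmatrix},\qquad\gamma=\frac1{\sqrt3}\left(1,1,1,-\tfrac12\right).$$

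Here $e\circ u=H'(\gamma)^{-1}H'(e)u$. For $z=(0,0,0,1)$ and $z'=(1,-1,0,0)$, we find $z\circ z=0$ and $z\circ z'=\lambda z'$, where $\lambda=2\sqrt3$. Taking $e=z+\varepsilon z'$ gives

$$D_e^{\,m-2}(e\circ e)=2\lambda^{2m-3}\varepsilon z'+O(\varepsilon^2),$$

which is nonzero for small $\varepsilon\ne0$. Thus the one-step error exponent is exactly $2m-2$.

On the other hand, the plane $u_1=u_2=u_3$ is invariant under (2). It is spanned by $z$ and by $\gamma$, which is the unit of $\circ$, so the product is associative on it. Starting points in this plane that are close to $\gamma$ give order at least $3m-4$. Symmetric tests therefore conceal the loss of order.

**Example 3.** Examples 1, 2, 3 and 5 of [2] satisfy our conditions with $\psi_0(s)=\psi(s)=Ls$. Table 2 compares the radii printed there with those of Proposition 1, rounded down.

**Table 2.** Convergence radii.

| Example in [2] | $L$ | [2], $m=3$ | Here, $3\le m\le6$ | Here, every $m$ |
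|---|---|---|---|---|
| 1 | 1 | 0.3066 | 0.3453 | 0.3290 |
| 2 | 7.5 | 0.0243 | 0.0460 | 0.0438 |
| 3 | 1.79 | 0.1151 | 0.1929 | 0.1837 |
| 5 | 0.3686 | 0.5509 | 0.9367 | 0.8925 |

The difference grows quickly with $m$. For $m=10$ and $\psi(s)=Ls$, estimate (12) restricts the earlier radius to less than $3.5\cdot10^{-5}/L$, whereas ours is at least $0.329/L$.

**Example 4.** Let $H(t)=t+\int_0^t\tau\sin(1/\tau)\,d\tau$ and $\gamma=0$. The derivative is not Lipschitz in any neighborhood of $0$, but (A₂) holds with $\psi_0(s)=s$. With $\psi\equiv\infty$, the equation $g_2(s)=1$ becomes

$$23s^3-36s^2+48s-8=0.$$

Hence $r_m=0.1905\ldots$ for every $m$, and (13) holds on this ball with $\nu=2m-2$.

## 4. Conclusions

A center condition on $H'$ whose majorant vanishes at zero is enough to give scheme (2) a convergence ball independent of the number of substeps. Under this condition alone, the largest valid radius is the root of the scalar equation $g_2(s)=1$. The same equation gives the largest valid radius under Lipschitz conditions with $L\ge L_0$, provided that $L\ge5L_0/4$ or $m\le6$.

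We have not determined the optimal Lipschitz radius when $L_0\le L<5L_0/4$ and $m\ge7$. For $L=L_0$, it lies between $0.329/L$ and $0.3454/L$, and no radius above $0.3385/L$ is valid for all $m$.

The order guaranteed for general smooth systems is $2m-2$. Under the smoothness assumption of Theorem 4, the order $3m-4$ holds when the second derivative at the solution defines an associative product.
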